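# An Upper Bound Theorem for Best-of-Nash

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-Nash draws $N$ responses from a base policy and returns an equilibrium of the preference game among them. We ask how many candidates this lottery can keep, and how much of the base policy can still beat it. Both answers are one half, for every base policy and every preference oracle. The support size is stochastically dominated by the size of a uniformly random odd subset of the candidates, and a fresh response beats the lottery with probability at most $1/2$. With high probability, the base-policy mass that beats it is at most $1/2+O(1/N)$. These bounds are attained, and no rule that selects among $N$ samples improves on the last two. We also find the extremal support law when the two players sample separately. It implies that an $n\times n$ zero-sum game with independently sampled strategies is completely mixed with probability at most $2/\binom{2n}{n}$, which is sharp.

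## 1 Introduction

Best-of-$N$ sampling obeys laws that depend on neither the base policy nor the reward. In the absence of ties, a fresh response outranks the selected one with probability exactly $1/(N+1)$. Such laws are useful because they hold at the sample sizes used in practice.

Hosseini, Mandal and Zhang (2026) introduced *Best-of-Nash* for preferences that no reward represents. It compares all pairs among $N$ sampled responses and returns a Nash equilibrium of the resulting game. Their duality gap bound requires $N$ of the order of the universal coverage, which is at least the number of possible responses. Their experiments mostly use $N=64$. They report that in $73.8\%$ of such samples the equilibrium is a single response. This leaves open what the algorithm can do on less orderly preferences:

> *Over all base policies and all preference oracles, how many of its $N$ candidates can Best-of-Nash keep, and how much of the base policy can beat the lottery it returns?*

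A fixed game of odd order can need all of its strategies. One might therefore expect some oracle to make almost every sample essential, so that almost every new sample overturns the current lottery. We show that independent sampling rules this out, and we determine the exact worst case.

### 1.1 Our Contributions

The results need no coverage assumption. When the equilibrium is not unique, ties are broken at random as in Section 2.

1. **Support size.** The number of candidates kept is stochastically dominated by a $\mathrm{Binomial}(N,1/2)$ variable conditioned to be odd. We also characterize equality (Theorem 1).
2. **Challengers.** The base-policy mass $W_N$ that beats the lottery has mean at most $1/2$. For odd $N$, it satisfies $\Pr(W_N\ge \frac12+t)\le(1-2t)^N+(2t)^N$, and a similar bound holds for even $N$ (Theorem 2).
3. **Matching lower bound.** No selection rule improves the mean $1/2$ or the leading term $(1-2t)^N$ (Theorem 3).
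4. **Two base policies.** With $m$ sampled rows and $n$ sampled columns, the support size is dominated by a hypergeometric law with mean $mn/(m+n-1)$. This is sharp (Theorem 4).
5. **Finite response sets.** On $n$ responses in general position, Best-of-Nash has at most $\varphi^n-\varphi^{-n}$ possible outputs, where $\varphi$ is the golden ratio. This is sharp for odd $n$ (Theorem 5).

### 1.2 Related Work

**Inference-Time Alignment.** Distribution-free properties of Best-of-$N$ are studied by Beirami et al. (2024) and Gui et al. (2024). The guarantees of Huang et al. (2025) for rewards, and of Hosseini et al. (2026) for general preferences, depend on coverage. They control the size of the loss to a comparator, whereas we control how often a loss occurs.

**Random Zero-Sum Games.** Fisher and Reeves (1995) showed that the support in a uniformly random tournament game is a uniformly random odd set. Brandl (2017) extended this to laws with a unique equilibrium that are invariant under reversing all comparisons across a cut. Sampled preference games generally lack this symmetry. We show that the same law is extremal among all of them.

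For rectangular games with i.i.d. entries, Goldman (1957) computed the probability of a saddle point, and Roberts (2006) found the full support law for Cauchy entries. For $n\times n$ Gaussian games, Faris and Maier (1987) bounded the probability of complete mixing by $2^{1-n}$, and Jonasson (2004) showed that the mean support is $(1/2+o(1))n$. Zhou (2026) studies equilibrium fluctuations for i.i.d. entries, starting from a decomposition by supports like the one in Section 6.1. To our knowledge, the exact extremal inequalities below are new.

**Counting Subtournaments.** For three candidates, Theorem 1 is the limiting form of the bound on cyclic triads of Kendall and Babington Smith (1940). A recent preprint (arXiv:2612.14000) uses a degree-parity identity to bound the number of regular subtournaments by a Lucas number. Regular subtournaments are the completely mixed subgames with equal margins and a uniform equilibrium. Theorem 5 needs neither restriction.

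**Sampled Optimization Problems.** The form of our result is inspired by Wagner and Welzl (2001). They showed that Wendel's formula for symmetric random points is an upper bound for all absolutely continuous distributions. Counting solutions by their defining sets goes back to Clarkson and Shor (1989), and equation (4) is the sampling lemma of Gärtner and Welzl (2001). The moment equations in Lemma 2, and the idea of testing them against polynomials, are due to Campi and Garatti (2018). What we add is that the structure of zero-sum games admits exactly optimal test polynomials.

## 2 Preliminary

We fix a prompt and omit it from the notation. The base policy $\pi_{\rm ref}$ is a distribution on a measurable response space $\mathcal Y$. The oracle $\widehat{\mathbb P}$ is measurable and skew-symmetric, so the margin
$$A(y,y'):=\widehat{\mathbb P}(y\succ y')-\tfrac12$$
satisfies $A(y,y')=-A(y',y)$. We extend $A$ linearly to lotteries.

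**Equilibria and Mixed Sets.** Let $M$ be a skew-symmetric matrix, and let $M_S$ be its principal submatrix on $S$. Vectors on $S$ are extended by zero. An *equilibrium of $S$* is a probability vector $p$ on $S$ with $(Mp)_i\le0$ for all $i\in S$. For the matrix of sampled margins, these are exactly the solutions of the Best-of-Nash linear program.

A nonempty set $T$ is *mixed* if $M_Tp_T=0$ for some strictly positive probability vector $p_T$ on $T$. An index $i\notin T$ *beats* $T$ if $(Mp_T)_i>0$, and *loses to* $T$ if $(Mp_T)_i<0$. We call $M$ *generic* if all its principal submatrices of even order are nonsingular. The following facts are standard (Kaplansky, 1945; Brandl, 2017) and are proved in Appendix A.

**Lemma 1.** *Let $M$ be generic.*

*(a) A mixed set $T$ has odd size and determines $p_T$. Every other index either beats $T$ or loses to it.*

*(b) Every nonempty $S$ has a unique equilibrium. Its support is $T\subseteq S$ if and only if $T$ is mixed and every index of $S\setminus T$ loses to $T$.*

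**Tie-Breaking.** Draw $y_1,y_2,\dots$ i.i.d. from $\pi_{\rm ref}$. Let $Z$ be an independent skew-symmetric array with i.i.d. standard Gaussian entries above the diagonal. Put
$$M_{ij}=A(y_i,y_j)+\eta Z_{ij}.$$
For even $|T|$, the determinant of $M_T$ is a polynomial in $\eta$ with leading coefficient $\det Z_T$, which is almost surely nonzero. Hence each finite principal submatrix is generic for all small $\eta>0$.

The relations "mixed", "beats" and "loses to" are semialgebraic in $\eta$. They are therefore constant for small $\eta$, and we always use these eventual values. The equilibrium of $[N]$ is bounded and semialgebraic in $\eta$, so it converges as $\eta\downarrow0$. Its limit $\hat\pi_N$, viewed as a lottery over $y_1,\dots,y_N$, solves the unperturbed linear program exactly. We take it as the output of Best-of-Nash. If the program has a unique solution, this convention does not change the output.

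**Support and Challenger Mass.** Let $K_N$ be the support size of the equilibrium of $[N]$ for small $\eta$. Then $\hat\pi_N$ uses at most $K_N$ candidates, and exactly $K_N$ if the unperturbed matrix is generic. The *challenger mass* of a lottery $\pi$ is
$$W(\pi):=\pi_{\rm ref}\{y:\widehat{\mathbb P}(y\succ\pi)>\tfrac12\},$$
and we write $W_N:=W(\hat\pi_N)$.

## 3 The Support of Best-of-Nash

Let $O_N$ be the size of a uniformly random odd subset of $[N]$. Thus $\Pr(O_N=k)=2^{1-N}\binom Nk$ for odd $k$.

**Theorem 1.** *For every base policy, every oracle, and all $N,j\ge1$,*
$$\Pr(K_N\ge j)\le\Pr(O_N\ge j).$$
*In particular, $\mathbb E K_N\le N/2$ for $N\ge2$. Also $\Pr(K_N=N)\le2^{1-N}$, and $\Pr(K_N\ge N/2+s)\le2e^{-2s^2/N}$ for $s\ge0$.*

The proof combines information from all sample sizes. For a mixed set $T$, let $\ell(T)$ be the probability that a given index outside $T$ loses to $T$, conditional on $(y_i,Z_{ij})_{i,j\in T}$. Define measures on $[0,1]$ by
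$$\nu_k(B):=\Pr\big([k]\text{ is mixed and }\ell([k])\in B\big).$$
They do not depend on $N$, and they vanish for even $k$ by Lemma 1. Let $L_N$ be the value of $\ell$ at the support of the equilibrium of $[N]$.

**Lemma 2.** *For $1\le k\le N$ and Borel $B\subseteq[0,1]$,*
$$\Pr(K_N=k,\ L_N\in B)=\binom Nk\int_B\ell^{N-k}\,\nu_k(d\ell).\tag{1}$$
*Consequently, every polynomial $F$ satisfies*
$$\sum_{k\text{ odd}}\frac1{k!}\int F^{(k)}\,d\nu_k=F(1)-F(0).\tag{2}$$

*Proof.* By Lemma 1, the support is $[k]$ exactly when $[k]$ is mixed and $k+1,\dots,N$ all lose to it. Condition on $(y_i,Z_{ij})_{i,j\le k}$. Whether an index $i>k$ loses then depends only on $(y_i,Z_{i1},\dots,Z_{ik})$. These $N-k$ events are conditionally independent, each with probability $\ell([k])$. Exchangeability gives the factor $\binom Nk$, which proves (1).

Summing (1) over $k$ with $B=[0,1]$ gives (2) for $F(\ell)=\ell^N$, for each $N\ge1$. Both sides of (2) vanish for constant $F$. Linearity completes the proof. ∎

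*Proof of Theorem 1.* Both variables take odd values in $[N]$, so we may assume that $j\le N$ is odd. Expand $G(\ell)=\ell^N$ around $1/2$ and keep the terms of degree at least $j$:
$$F(\ell):=\sum_{i=j}^N\binom Ni2^{i-N}\left(\ell-\tfrac12\right)^i.$$
Then
$$F(1)-F(0)=\sum_{i\ge j,\ i\text{ odd}}\binom Ni2^{1-N}=\Pr(O_N\ge j).$$
For $k\ge j$ we have $F^{(k)}=G^{(k)}$. By (1), the corresponding terms of (2) sum to $\Pr(K_N\ge j)$. Hence
$$\Pr(O_N\ge j)-\Pr(K_N\ge j)=\sum_{k<j,\ k\text{ odd}}\frac1{k!}\int F^{(k)}\,d\nu_k.\tag{3}$$
All derivatives of $F$ of order below $j$ vanish at $1/2$. For $k<j$ and $\ell\in[0,1]$, Taylor's theorem therefore gives some $\xi\in(0,1)$ with
$$F^{(k)}(\ell)=\frac{G^{(j)}(\xi)}{(j-k)!}\left(\ell-\tfrac12\right)^{j-k}.$$
Here $G^{(j)}(\xi)>0$, and $j-k$ is even because both numbers are odd. Every integrand in (3) is thus nonnegative, which proves the domination.

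For $N\ge2$, each element lies in half of the odd subsets, so $\mathbb EO_N=N/2$. The bound on $\Pr(K_N=N)$ is the case $j=N$. Finally, the law of $O_N$ is at most twice the $\mathrm{Binomial}(N,1/2)$ law, so Hoeffding's inequality gives the tail bound. ∎

**Remark 1 (Equality).** By (3), equality holds at an odd threshold $j\le N$ if and only if $\nu_k$ is concentrated on $\{1/2\}$ for every $k<j$. In words, almost every mixed set of size below $j$ must beat exactly half of the base policy. This condition does not involve $N$, so equality at one sample size forces it at all of them.

## 4 The Challengers of Best-of-Nash

We next bound the mass that beats the returned lottery. It exceeds $1/2$ only on the scale $1/N$, although estimating a probability from $N$ samples usually incurs an error of order $1/\sqrt N$.

**Theorem 2.** *For every base policy, every oracle, and every $N\ge1$, we have $\mathbb EW_N\le\frac12$. If $N$ is odd and $0\le t\le\frac12$, then*
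$$\Pr\left(W_N\ge\tfrac12+t\right)\le(1-2t)^N+(2t)^N.$$
*For every $N$ and $0\le t\le\frac14$, this probability is at most $3(1-2t)^N$.*

*Proof.* A response with a positive margin against $\hat\pi_N$ keeps a positive margin under a small enough perturbation. Hence $W_N\le1-L_N$.

By Lemma 1, index $N+1$ is outside the support for $[N+1]$ exactly when it loses to the support for $[N]$. Exchangeability and Theorem 1 give
$$\mathbb E[1-L_N]=\frac{\mathbb EK_{N+1}}{N+1}\le\frac12.\tag{4}$$

For the tail, put $u=\frac12-t$ and define
$$\Psi_n:=\sum_{k\le n,\ k\text{ odd}}\binom nk\int|\ell-2u|^{n-k}\,\nu_k(d\ell).$$
If $0\le\ell\le u$, then $\ell\le|\ell-2u|$. So (1) implies
$$\Pr(W_N\ge\tfrac12+t)\le\Pr(L_N\le u)\le\Psi_N.$$
For odd $n$, every exponent $n-k$ is even, and the absolute values can be dropped. Applying (2) to $F(\ell)=(\ell-2u)^n$ yields
$$\Psi_n=(1-2u)^n+(2u)^n=(2t)^n+(1-2t)^n.$$
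This proves the bound for odd $N$. It also gives $\Psi_n\le2(1-2t)^n$ for odd $n$ and $t\le1/4$.

If $N$ is even, every odd $k\le N$ has $k\le N-1$, and
$$\frac{\binom Nk^2}{\binom{N-1}k\binom{N+1}k}=\frac N{N+1}\cdot\frac{N+1-k}{N-k}\le2.$$
By Cauchy–Schwarz, $\Psi_N\le\sqrt{2\Psi_{N-1}\Psi_{N+1}}\le2\sqrt2\,(1-2t)^N$ for $t\le1/4$. ∎

**Remark 2 (Comparison with Best-of-$N$).** For a reward without ties, Best-of-$N$ has $\Pr(W\ge s)=(1-s)^N$. Theorem 2 gives almost the same upper tail for $2W_N-1$ under arbitrary preferences. At $N=64$, the probability that $55\%$ of the base policy beats the output is below $0.004$.

**Remark 3 (Comparison with Borda Best-of-$N$).** Hosseini et al. find that selecting the largest average margin performs similarly to Best-of-Nash on their data. That rule has no guarantee of the present kind. Take responses $b,c,d$ with masses $1-2\delta,\delta,\delta$, and set
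$$A(c,d)=\tfrac12,\qquad A(b,c)=\tfrac\delta4,\qquad A(b,d)=0.$$
The mean margin of $c$ is at least $\delta/4$, while those of $b$ and $d$ are $\delta^2/4$ and $-\delta/2$. As $N\to\infty$, the Borda rule returns $c$ with probability tending to one, and $W(c)=1-2\delta$.

**Remark 4 (Imperfect oracles).** Let $\mathbb P^*$ be the true preference, and let $\varepsilon^2$ be the mean squared error of $\widehat{\mathbb P}$ under $\pi_{\rm ref}\otimes\pi_{\rm ref}$. For $\gamma>0$,
$$\mathbb E\,\pi_{\rm ref}\{y:\mathbb P^*(y\succ\hat\pi_N)>\tfrac12+\gamma\}\le\tfrac12+N\varepsilon^2/\gamma^2.$$
Indeed, such a $y$ is either counted in $W_N$ or has oracle error above $\gamma$ against some $y_i$. Markov's inequality and a union bound control the second event.

## 5 Lower Bound

We now show that Theorem 1 is attained, and that no other algorithm can substantially improve Theorem 2. A *selection rule* is any procedure that returns a lottery over its $N$ sampled responses. It may know the entire oracle and base policy.

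**Theorem 3.** *For every $t\in[0,\frac12)$ there is an instance on which, for every $N$, the output $\pi$ of every selection rule satisfies*
$$\Pr\left(W(\pi)\ge\tfrac12+t\right)\ge(1-2t)^N.$$
*On the instance with $t=0$, every selection rule has $W(\pi)=\frac12$ almost surely. There the Best-of-Nash equilibrium is almost surely unique, and its support size has the law of $O_N$.*

*Proof.* First let $t=0$. Take $\pi_{\rm ref}$ uniform on $\mathbb R/\mathbb Z$, and set
$$A(y,y')=\frac12\sum_{r\ge1,\ r\text{ odd}}2^{-r}\sin\big(2\pi r(y-y')\big).$$
This margin is skew-symmetric, real analytic, and bounded by $1/3$.

Almost surely, the points $2y_j$ are distinct modulo $1$. For any nonzero $v\in\mathbb R^k$, consider $h_v(y)=\sum_{j\le k}v_jA(y,y_j)$. Its Fourier coefficient at an odd frequency $r$ is a nonzero multiple of $\sum_jv_je^{-2\pi\mathrm i ry_j}$. By the Vandermonde determinant, these sums cannot all vanish for $r=1,3,\dots,2k-1$. So $h_v$ is a nonzero analytic function and has finitely many zeros.

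Moreover, $h_v(y+\frac12)=-h_v(y)$. Hence $h_v$ is positive on exactly half of the circle and negative on exactly half. Every lottery over the sample therefore has challenger mass $1/2$, and every mixed set has $\ell=1/2$. By Remark 1, $K_N$ has the law of $O_N$.

It remains to check that the unperturbed matrix is almost surely generic. We use induction on the order. Let $k$ be odd, and suppose that the principal submatrices of order $k-1$ are nonsingular. Then the kernel of $A_{[k]}$ is spanned by one vector $v$. Put $w=(A(y_i,y_{k+1}))_{i\le k}$. Almost surely, $v^\top w=-h_v(y_{k+1})\ne0$.

A kernel vector $(z,s)$ of $A_{[k+1]}$ satisfies $A_{[k]}z+sw=0$ and $w^\top z=0$. Multiplying the first equation by $v^\top$ gives $s=0$. Then $z$ is a multiple of $v$, and the second equation gives $z=0$. This completes the induction.

For $t>0$, add a response of mass $2t$ that beats every point of the circle, and give the circle mass $1-2t$. With probability $(1-2t)^N$, the new response is not sampled. On that event every lottery over the sample has challenger mass $2t+(1-2t)/2=\frac12+t$. ∎

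**Remark 5 (Optimality of Best-of-Nash).** The minimax value of $\mathbb EW$ is exactly $1/2$. For odd $N$, Best-of-Nash attains the minimax tail probability up to the additive term $(2t)^N$, simultaneously for all $t$.

## 6 Extensions

### 6.1 Two Base Policies

Suppose that $m$ candidates from one policy are tested against $n$ opponents from another, and we compute the maximin lottery. We treat the general model
$$M_{ij}=g(y_i,y'_j,\xi_{ij})+\eta Z_{ij}.$$
Here $g$ is any measurable real function, and $(y_i)$, $(y'_j)$, $(\xi_{ij})$, $(Z_{ij})$ are independent i.i.d. families. The $Z_{ij}$ are standard Gaussian, and $\eta\downarrow0$ breaks ties as before. The variables $\xi_{ij}$ allow noisy oracles, and they make every matrix with i.i.d. entries a special case. The row player maximizes.

By Lemma 3 in Appendix B, both optimal strategies have the same support size $K_{m,n}$. Let $H_{m,n}$ have the hypergeometric law
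$$\Pr(H_{m,n}=k)=\binom mk\binom{n-1}{k-1}\Big/\binom{m+n-1}{n}.$$

**Theorem 4.** *In every such model, and for all $m,n,j\ge1$,*
$$\Pr(K_{m,n}\ge j)\le\Pr(H_{m,n}\ge j).$$
*In particular,*
$$\mathbb EK_{m,n}\le\frac{mn}{m+n-1},\qquad\Pr(K_{n,n}=n)\le\frac2{\binom{2n}n}.$$
*A fresh row earns more than the value against the optimal column strategy with probability at most $n/(m+n)$. A single preference oracle attains all these bounds.*

*Proof.* Mixed pairs of row and column sets are defined in Appendix B. Condition on the variables of a mixed $k\times k$ block, with strategies $p,q$ and value $v$. Let $a$ be the probability that a fresh row earns less than $v$ against $q$. Let $b$ be the probability that a fresh column concedes more than $v$ against $p$. Let $\mu_k$ be the law of $(a,b)$, restricted to the event that $([k],[k])$ is mixed.

Given the block, the tests for the other rows and columns involve disjoint sets of independent variables. Lemma 3 therefore gives
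$$\Pr(K_{m,n}=k)=\binom mk\binom nk\int a^{m-k}b^{n-k}\,d\mu_k.\tag{5}$$
Write $D=\partial_a\partial_b$. Every polynomial $F(a,b)$ satisfies
$$\sum_{k\ge1}\frac1{(k!)^2}\int D^kF\,d\mu_k=\iint_{[0,1]^2}DF.\tag{6}$$
Indeed, for $F=a^mb^n$ with $m,n\ge1$, both sides equal $1$ by (5). For all other monomials, both sides vanish.

We need a substitute for the Taylor remainder. It is supplied by d'Alembert's solution of the wave equation with zero data on the line $a+b=1$:
$$(Rf)(a,b):=\int_{1-b}^{a}\int_{1-s}^{b}f(s,t)\,dt\,ds.$$
The operator $R$ maps polynomials to polynomials, and $DRf=f$. If $a+b>1$, both integrals run forward. If $a+b<1$, both run backward. In either case, $Rf(a,b)$ is the ordinary integral of $f$ over the triangle with vertices $(a,b)$, $(a,1-a)$ and $(1-b,b)$. So $R$ preserves nonnegativity on $[0,1]^2$, and $Rf$ vanishes on $a+b=1$.

Let $G=a^mb^n$ and $F=R^jD^jG$. For $k\ge j$ we have $D^kF=D^kG$. For $k<j$ we have $D^kF=R^{j-k}D^jG\ge0$. Thus (5) and (6) give
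$$\Pr(K_{m,n}\ge j)=\iint_{[0,1]^2}DF\;-\;\sum_{1\le k<j}\frac1{(k!)^2}\int R^{j-k}D^jG\,d\mu_k.\tag{7}$$
The first term does not depend on the game. The sum is nonnegative, and it vanishes whenever all $\mu_k$ are supported on $a+b=1$. Lemma 4 in Appendix B gives an oracle with this property for which $K_{m,n}$ has the law of $H_{m,n}$. Hence the first term equals $\Pr(H_{m,n}\ge j)$, and the domination follows.

The two displayed consequences use $\mathbb EH_{m,n}=mn/(m+n-1)$ and $\binom{2n-1}n=\frac12\binom{2n}n$. Finally, a row that earns more than the value enters the support when it is added. By exchangeability, this has probability at most $\mathbb EK_{m+1,n}/(m+1)\le n/(m+n)$. For the oracle of Lemma 4, a fresh row ties with probability zero, so this bound is attained as well. ∎

**Remark 6 (Cauchy entries are extremal).** A convex combination of independent standard Cauchy variables is standard Cauchy. For Cauchy entries, therefore, $a+b=1$ and the sum in (7) vanishes. So the support law computed by Roberts (2006) stochastically dominates that of every other entry distribution. For Gaussian entries, Theorem 4 lowers the Faris–Maier bound $2^{1-n}$ to $(2+o(1))\sqrt{\pi n}\,4^{-n}$.

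### 6.2 Finite Response Sets

Suppose that $|\mathcal Y|=n$, that $\pi_{\rm ref}$ has full support, and that the matrix $A$ is generic. Best-of-Nash then returns the unique equilibrium of the set of distinct sampled responses. Its possible outputs, over all $N$, correspond to the mixed subsets of $\mathcal Y$. Parity alone would allow $2^{n-1}$ of them.

**Theorem 5.** *A generic skew-symmetric $n\times n$ matrix has at most $\varphi^n-\varphi^{-n}$ mixed sets, where $\varphi=(1+\sqrt5)/2$. Equality is attained for every odd $n$.*

*Proof.* For a mixed set $T$, let $\lambda_T$ indices lose to it and $\omega_T$ indices beat it. Then $|T|+\lambda_T+\omega_T=n$. Put $d_T=\lambda_T-\omega_T$. Grouping the nonempty subsets by the support of their equilibrium gives
$$\sum_{T\text{ mixed}}z^{|T|}(1+z)^{\lambda_T}=(1+z)^n-1.$$
Set $z=\varphi$, use $1+\varphi=\varphi^2$, and divide by $\varphi^n$. This gives $\sum_T\varphi^{d_T}=\varphi^n-\varphi^{-n}$. The matrix $-A$ has the same mixed sets, with each $d_T$ negated. Averaging the two identities yields
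$$\sum_{T\text{ mixed}}\frac{\varphi^{d_T}+\varphi^{-d_T}}2=\varphi^n-\varphi^{-n}.$$
Each summand is at least $1$, which proves the bound.

For odd $n$, take the carousel tournament $A_{ij}=\frac12(-1)^{i+j}\operatorname{sgn}(i-j)$. It is generic, since a skew-symmetric matrix of even order with off-diagonal entries $\pm1$ has odd determinant. For an odd set $T=\{t_1<\dots<t_k\}$, put $v_{t_r}=(-1)^{r+t_r}$. Then
$$(Av)_i=\tfrac12(-1)^i\sum_{r=1}^k(-1)^r\operatorname{sgn}(i-t_r),$$
which is $0$ on $T$ and $\pm\frac12$ off $T$. Taking $T=[n]$ shows that $A\mathbf 1=0$, so the entries of every $Av$ sum to zero. If $T$ is mixed, then $p_T$ is a multiple of $v$, and hence $d_T=0$. ∎

## 7 Conclusion and Limitations

Independent sampling limits how disorderly a preference game can be. For $N\ge2$, Best-of-Nash keeps at most half of its candidates on average, and on average at most half of the base policy beats its output. The support laws previously computed for random tournaments and Cauchy matrices are the exact worst cases over all sampled games.

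The results have three limitations. The challenger mass ignores the sizes of the margins, so Theorem 2 does not imply a small duality gap. The proofs concern exact equilibria with the stated tie-breaking, and do not cover regularized solvers or early-stopped Nash Mirror Descent. The bounds are also worst-case, and the diagnostics of Hosseini et al. suggest much smaller supports on their data.

Two questions remain open. We do not know whether the term $(2t)^N$ in Theorem 2 can be removed. We also do not know which families $(\nu_k)$ satisfying (2) arise from an oracle. An answer would describe every possible law of the support size.

## A Omitted Proofs from Section 2

*Proof of Lemma 1.* (a) If $T$ is mixed, then $M_T$ is singular, so $|T|$ is odd. Its principal submatrices of order $|T|-1$ are nonsingular, so its kernel is a line and $p_T$ is unique. If $(Mp_T)_i=0$ for some $i\notin T$, then $p_T$ lies in the kernel of the even-order matrix $M_{T\cup\{i\}}$. This contradicts genericity.

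(b) An equilibrium $p$ exists by the minimax theorem. Since $p^\top Mp=0$, we have $(Mp)_i=0$ on its support. The support is therefore mixed, and by (a) all other indices of $S$ lose to it. Conversely, any such mixed set gives an equilibrium.

If $q$ is another equilibrium, then $0\ge q^\top Mp=-p^\top Mq\ge0$. So $q$ puts no mass on indices that lose to the support of $p$, and vice versa. The supports coincide, and (a) gives $p=q$. ∎

## B Omitted Proofs from Section 6

For a rectangular matrix $M$, a pair $(I,J)$ of row and column sets is *mixed* if there are strictly positive probability vectors $p$ on $I$ and $q$ on $J$, and a number $v$, with
$$M_{IJ}q=v\mathbf 1,\qquad p^\top M_{IJ}=v\mathbf 1^\top.$$

**Lemma 3.** *Let $B$ be a finite real matrix, and let $Z$ have i.i.d. standard Gaussian entries. Almost surely, the following hold for $M=B+\eta Z$ and all small $\eta>0$.*

*(a) A mixed pair has $|I|=|J|$ and determines $p,q,v$. Also $(Mq)_i\ne v$ for $i\notin I$, and $(p^\top M)_j\ne v$ for $j\notin J$.*

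*(b) Every subgame has a unique pair of optimal strategies. Their supports are $(I,J)$ if and only if $(I,J)$ is mixed, every other row of the subgame has $(Mq)_i<v$, and every other column has $(p^\top M)_j>v$.*

*Proof.* For $|I|=|J|+1$, the determinant of $[M_{IJ}\ \ \mathbf 1]$ is a polynomial in $\eta$. Its leading coefficient $\det[Z_{IJ}\ \ \mathbf 1]$ is almost surely nonzero. The same holds for the transpose. So for small $\eta$, no strategy with support size $k$ has equal payoffs against $k+1$ opposing pure strategies.

Applied to both players, this gives $|I|=|J|$ and the two inequations in (a). Suppose that two different strategies on $J$ each equalized the rows of $I$. The line through them would leave the simplex at an equalizing strategy with smaller support, which is impossible. So $q$ is unique, and likewise $p$. This proves (a).

By complementary slackness, the supports of an optimal pair form a mixed pair. The inequalities outside it are strict by (a), and the converse is immediate. Every optimal row strategy is a best response to every optimal column strategy, and vice versa. Strictness then forces all optimal pairs to have the same supports, and (a) gives uniqueness. ∎

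As in Section 2, these conditions are semialgebraic in $\eta$ and stabilize as $\eta\downarrow0$.

**Lemma 4.** *Let both policies be uniform on $\mathbb R/\mathbb Z$. For $y\ne y'$, let $\widehat{\mathbb P}(y\succ y')=\{y'-y\}$, the fractional part of $y'-y$. Then every $\mu_k$ is supported on $a+b=1$, and $K_{m,n}$ has the law of $H_{m,n}$.*

*Proof.* The oracle is skew-symmetric, since $\{s\}+\{-s\}=1$ for $s\notin\mathbb Z$. Reading around the circle, the sampled points form $k$ runs of rows alternating with $k$ runs of columns. Take the first point of each run:
$$r_1<c_1<r_2<\dots<r_k<c_k<r_{k+1}:=r_1+1.$$
Put $c_0=c_k-1$. Give $r_i$ probability $p_i=c_i-c_{i-1}$, and give $c_i$ probability $q_i=r_{i+1}-r_i$.

The row payoff $f(r)=\sum_iq_i\{c_i-r\}$ has slope $-1$ and jumps up by $q_i$ at $c_i$. Hence
$$f(r_{i+1})-f(r_i)=q_i-(r_{i+1}-r_i)=0.\tag{8}$$
Call the common value $v$. Then $f<v$ on each arc $(r_i,c_i)$, and $f>v$ on each arc $(c_i,r_{i+1})$.

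Similarly, $h(c)=\sum_ip_i\{c-r_i\}$ has slope $1$ and jumps down by $p_i$ at $r_i$. It is constant on the points $c_i$, and this constant is $v$ because $\sum_iq_ih(c_i)=\sum_ip_if(r_i)$. Thus $h>v$ on each $(c_i,r_{i+1})$, and $h<v$ on each $(r_i,c_i)$.

All remaining rows lie in the arcs $(r_i,c_i)$, and all remaining columns lie in the arcs $(c_i,r_{i+1})$. So $(p,q)$ is optimal, with strict inequalities off its support. The computation (8) also shows that $q$ is the only solution of the square linear system $\sum_iq_i=1$, $f(r_1)=\dots=f(r_k)$. The same holds for $p$. Both systems are therefore nonsingular, and the supports persist under small perturbations. Hence $K_{m,n}=k$.

In particular, a mixed pair must alternate around the circle. For such a pair,
$$a=\sum_i(c_i-r_i),\qquad b=\sum_i(r_{i+1}-c_i),\qquad a+b=1.$$

Finally, cut the circle at one designated row. The $\binom{m+n-1}n$ patterns of the remaining rows and columns are equally likely. A pattern with $k$ column runs is specified by choosing $k$ of the $m$ gaps between rows and a composition of $n$ into $k$ positive parts. There are $\binom mk\binom{n-1}{k-1}$ such choices, which gives the law of $H_{m,n}$. ∎
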